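# Metric Dynamic Sum-Radii Clustering: an $O((\log\log n)^5)$-Approximation and $\Omega(\log\log n)$ Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Dynamic Sum-Radii Clustering, the distances between $n$ clients and a set of facilities evolve with time. One pays for the open facilities, for the radii of their clusters, and for every reassignment of a client. Blanchard and Schabanel (2017) obtained an $O(\log n)$-approximation, which is optimal for arbitrary distances, and asked whether the triangle inequality allows a constant ratio. We show that the answer lies on a doubly logarithmic scale. For arbitrary evolving metrics, we give a randomized $O((\log\log n)^5)$-approximation. Conversely, no polynomial-time algorithm has ratio $o(\log\log n)$ unless $P=NP$, even when opening is free and all clients and facilities move between two fixed locations.

**Keywords:** Facility Location, Approximation Algorithms, Hardness of Approximation, Clustering, Evolving Metrics

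## 1 Introduction

**Context.** A clustering of a recorded, evolving network should fit every snapshot and change little from one snapshot to the next. Dynamic facility location expresses this trade-off by charging a fee whenever a client changes cluster. Measuring the fit by the sum of the cluster radii is natural when groups have very different sizes. It also makes rounding difficult, since one misplaced client determines the cost of a whole cluster.

**Previous work.** The static metric problem has a constant-factor approximation [9]. Eisenstat, Mathieu and Schabanel [12] introduced facility location in evolving metrics with the sum-of-distances objective. An, Norouzi-Fard and Svensson [3] obtained a constant ratio for its metric version with opening costs paid at each step.

Blanchard and Schabanel [6] studied the sum of radii. They proved that $\Theta(\log n)$ is the right ratio for arbitrary distances. For metrics, they showed that the natural adaptation of [3] loses a factor $\Omega(\log\log n)$, and left the approximability open. To our knowledge, their $O(\log n)$ ratio is still the best published one for metrics. Related work treats different models: clients arriving and leaving in a fixed metric [13], centers that pay to move [10], and one set of centers shared by several metrics [8].

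**Our approach: online rounding without the distances.** We reduce the metric ratio to $O((\log\log n)^5)$, and show that a loss of $\Omega(\log\log n)$ is inherent to the problem unless $P=NP$.

The algorithm reduces to an online rounding problem, which it solves without reading the distances. It samples facilities at $\mathrm{poly}(\log\log n)$ times their fractional rate and connects them into a forest. Each client is represented by a probability measure on this forest, and is sent to a place where its measure branches or splits. If the client is far from that place, then it closes a long cycle in the forest. We prove that the total of these distances can be charged to the cost of the sample.

Sampling at a doubly logarithmic rate has been used for submodular costs [1,7]. The analysis here is different, and we credit the classical tools it uses where they appear. Section 2 states the results, Section 3 gives the algorithm, and Section 4 gives the lower bound.

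## 2 Definition and Main Results

### 2.1 Definitions

**Dynamic Sum-Radii Clustering (DSRC).** The input consists of a set $F$ of $m$ facilities, a set $C$ of $n$ clients, distances $d_t$ for $t\in[T]$, opening costs $f_{it}\ge0$ and a changing cost $g\ge 0$. A solution assigns every client to a facility at every time step. It pays:

- **Opening cost:** at each time $t$, for each facility $i$ with at least one client, $f_{it}$ plus the largest distance from $i$ to one of its clients.
- **Changing cost:** $g$ whenever a client has different facilities at two consecutive steps.

An instance is *metric* if each $d_t$ is a metric on $F\cup C$. Distinct points may share a location. We use the relaxation of [6], whose variables are nonnegative:

$$
\begin{aligned}
\text{minimize}\quad&\sum_{i,r,t}y_{irt}(f_{it}+r)+g\sum_{i,j,t}z_{ijt}\\
\text{subject to}\quad&\sum_i x_{ijt}\ge1,\qquad \sum_{r\ge d_t(i,j)}y_{irt}\ge x_{ijt},\qquad z_{ijt}\ge x_{ij(t+1)}-x_{ijt}.
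\end{aligned}\tag{1}
$$

Its value is $\mathrm{LP}\le\mathrm{OPT}$. We write $\mathrm{openCost}_U$ for the first sum restricted to the times $t\in U$.

Throughout, $\log$ is in base 2, $h=\lceil\log n\rceil$ and $\alpha=\lceil\log h\rceil$. We assume that $n$ exceeds a large constant, since otherwise the algorithm of [6] has a constant ratio.

### 2.2 Preprocessing

**Lemma 1 ([12]; [6, Lemma 1]).** *One can compute in polynomial time a feasible solution of (1) with $x\le1$ and cost at most $2\,\mathrm{LP}$, and for each client $j$ a partition of $[T]$ into $\ell_j$ intervals on which all $x_{ijt}$ are constant, such that $g\sum_j(\ell_j-1)\le4\,\mathrm{LP}$.*

A family of intervals is *laminar* if any two are nested or disjoint. The next lemma is in the spirit of the decompositions used for range queries [2].

**Lemma 2 (Proof in Appendix A.1).** *Given intervals made of consecutive slots among at most $3n$ slots, one can cut each into $O(\alpha)$ pieces and distribute all the pieces among $O(\alpha)$ laminar families.*

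### 2.3 Our main results

**Theorem 1 (Algorithm).** *On every metric DSRC instance, Algorithm 2 runs in expected polynomial time and outputs a solution of cost $O((\log\log n)^5)\cdot\mathrm{LP}$.*

**Theorem 2 (Hardness).** *For some constant $c>0$, it is NP-hard to approximate metric DSRC within a factor $c\log\log n$. This holds even if all $f_{it}$ are zero and all clients and facilities are always located in $\{0,1\}\subset\mathbb R$.*

Theorem 1 rests on the following online problem. There is a finite set $E$ of *sites*, which will be copies of facilities. At most $n$ *requests* arrive one at a time, each with a set of $h$ sites. We write $e\in v$ if $e$ is a site of request $v$. On arrival, $v$ must be assigned irrevocably to a site $\varphi(v)$ that belongs to $v$ or to an earlier request.

**Theorem 3 (Online rounding).** *Algorithm 1 solves this problem in polynomial time, using preliminary random samples and one independent main sample, all drawn in advance. For every fixed request sequence, the preliminary samples are good with probability at least $1-n^{-3}$. For any good preliminary samples:*

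1. *each site is used with probability $O(\alpha^3/h)$;*
2. *for every metric $d$ on sites and requests, and all $w_e\ge0$ such that $d(e,v)\le w_e$ whenever $e\in v$,*
$$\mathbb E\sum_{e\text{ used}}\ \max_{v:\varphi(v)=e}d(e,v)=O(\alpha^4)\,W,\qquad\text{where } W=\frac1h\sum_e w_e .$$

## 3 Approximation algorithm for the metric case

Sections 3.1–3.3 prove Theorem 3, with the parameters

$$b=2\alpha+4,\quad J=2b+3,\quad\delta=\frac1{6J},\quad\tau=\Big\lfloor\frac{\delta h}4\Big\rfloor,\quad p=\frac{2\ln(12h)}\tau,\quad\Delta=4h+2,\quad D=\log(16\Delta).$$

Thus $p=O(\alpha^2/h)$. For large $n$ we have $1/h\le p\le1$, $p\tau\ge24$ and $(1-p)^{\tau/2}\le p/12$. *Step $s$* is the arrival of the $s$-th request.

### 3.1 Representing a request by a measure

For $S\subseteq E$, let $G_s[S]$ be the bipartite incidence graph between the first $s$ requests and their sites in $S$. A *$p$-sample* contains each site independently with probability $p$. Let $\rho_s(u,v)$ be the probability that requests $u$ and $v$ are disconnected in $G_s[S_1\cup S_2]$, for two independent $p$-samples $S_1,S_2$.

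The preliminary samples are $200h$ independent such pairs. Two requests are adjacent in the graph $\Gamma_s$ if they are connected at step $s$ for at least half of these pairs. The graphs $\Gamma_s$ grow with $s$. We denote their hop distance, possibly infinite, by $\mathrm{dist}_s$.

The preliminary samples are *good* if, at all steps, adjacent requests have $\rho_s\le2/3$ and non-adjacent ones have $\rho_s\ge1/3$. By Hoeffding's inequality and a union bound, this has probability at least $1-n^{-3}$. We fix good preliminary samples from now on.

For a set $H$ of sites, let $H^+$ consist of the sites $e\in H$ that lie in two requests such that:

- each of the two requests has at least $\tau$ sites in $H$;
- they are non-adjacent at the step where the later one arrives.

The proof of the next lemma uses the same accounting as the sampling lemma of [14].

**Lemma 3 (Halving).** *For every $H$, we have $|H^+|\le|H|/2$.*

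*Proof.* For each $e\in H^+$, fix two such requests $u_e,v_e$, with $v_e$ the later one. Let $V$ be the set of all of them, so $|V|\le2|H^+|$. Call a site of $v\in V$ *old* if it is in $H$ and belongs to an earlier request of $V$. Each site of $H$ is new only once, so at most $2|H|/\tau$ requests of $V$ have fewer than $\tau/2$ old sites.

Draw independent $p$-samples $S_1,S_2$. If $v$ has an old site in $S_1$, give $v$ one parent, namely an earlier request of $V$ containing that site. This defines a forest on $V$ whose expected number of trees is at most

$$\frac{2|H|}\tau+2|H^+|(1-p)^{\tau/2}\le\frac{2|H|}\tau+\frac{p|H^+|}6 .$$

Now scan the sites $e\in H^+$ in order of arrival of $v_e$, and add the edge $u_ev_e$ if $e\in S_2$.

Suppose that $v_e$ arrives at step $s$, and that a simple path joins $u_e$ to $v_e$ when $e$ is scanned. This path contains no request arriving after step $s$. Indeed, the latest such request would have two edges to earlier requests, whereas it has only its parent edge. Hence $u_e$ and $v_e$ are connected in $G_s[S_1\cup S_2]$.

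So with probability at least $1/3$ there is no such path, and this event is independent of whether $e\in S_2$. Each $e$ therefore merges two components with probability at least $p/3$. There are no more merges than initial trees, which gives $p|H^+|/6\le2|H|/\tau$. The lemma follows from $p\tau\ge24$. ∎

**Anchors.** Each site $e$ keeps a list $A_e$ of requests, initially empty. When $v$ arrives at step $s$, it sets aside its $\tau$ sites with the longest lists. Let $v^-$ be the set of its other sites. For each $e\in v^-$, we append $v$ to $A_e$ unless some member of $A_e$ is adjacent to $v$ in $\Gamma_s$. A pair $(e,x)$ with $x\in A_e$ is an *anchor*.

As in online load balancing [5], avoiding the longest lists keeps all lists short.

**Lemma 4.** *Every list has at most $\Delta$ entries.*

*Proof.* Let $H_k$ be the set of requested sites whose final list has at least $k$ entries. Take $e\in H_{k+2}$. Entries $k+1$ and $k+2$ of $A_e$ each set aside $\tau$ sites of $H_k$, and they were non-adjacent when the later one arrived. So $H_{k+2}\subseteq H_k^+$. Since $|H_0|\le nh\le2^{2h}$, Lemma 3 gives $H_{4h+2}=\emptyset$. ∎

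After the update at step $s$, the new request $v$ receives the measure

$$\mu_v(e,x)=\frac1h\cdot\frac{2^{-\mathrm{dist}_s(v,x)}}{\sum_{y\in A_e}2^{-\mathrm{dist}_s(v,y)}}\qquad(e\in v^-,\ x\in A_e).$$

The sum in the denominator lies in $[1/2,\Delta]$. The anchors with $\mathrm{dist}_s(v,x)>D$ therefore carry a fraction at most $2\Delta2^{-D}=1/8$ of the mass. Discard them, and normalize the rest to a probability measure $\hat\mu_v$. The remaining mass was at least $1/2$, so $\hat\mu_v\le2\mu_v$.

We will twice use the following inequality. Suppose that weights $a_s(x)\ge0$ are nondecreasing in $s$, and that their totals $Z_s=\sum_xa_s(x)>0$ vary by a factor at most $\Lambda$. Then

$$\sum_x\max_s\frac{a_s(x)}{Z_s}\le2(1+\log\Lambda).\tag{2}$$

To see this, divide the steps into at most $1+\log\Lambda$ phases during which $Z_s$ at most doubles. Within a phase, each ratio is at most twice its value at the last step of the phase.

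**Lemma 5 (Domination).** *There are weights $\omega(e,x)\ge0$ on the anchors, with $\sum_x\omega(e,x)=O(\alpha/h)$ for every site $e$, such that every request $v$ satisfies $\mu_v(e,\cdot)\le\omega(e,\cdot)$ for all but fewer than $\tau$ exceptional sites $e$.*

*Proof.* Let $H_0$ be the set of requested sites, and let $H_{k+1}=H_k^+$. By Lemma 3 these sets are eventually empty. Let $k(v)$ be the last $k$ such that $v$ has at least $\tau$ sites in $H_k$. The exceptional sites of $v$ are those in $H_{k(v)+1}$.

Fix $e\in H_k\setminus H_{k+1}$, and consider the requests $v$ for which $e\in v^-$ is not exceptional. If there are none, put $\omega(e,\cdot)=0$. Otherwise let $u$ be the first one. All these requests have $k(v)\ge k$. As $e\notin H_k^+$, each later one is adjacent to $u$ on arrival.

From the arrival of $u$ onwards, put $a_s(x)=2^{-\mathrm{dist}_s(u,x)}$ if $x\in A_e$ at step $s$, and $a_s(x)=0$ otherwise. These weights are nondecreasing, and $Z_s\in[1/2,\Delta]$. A request $v$ as above, arriving at step $s$, has $\mu_v(e,x)\le4a_s(x)/(hZ_s)$. Take $\omega(e,x)=\frac4h\max_sa_s(x)/Z_s$ and apply (2). ∎

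### 3.2 Choosing a center in a sampled forest

The main sample $R$ is the union of $20\alpha$ independent $p$-samples. It is independent of everything in Section 3.1, and it contains each site with probability $O(\alpha^3/h)$. Two requests adjacent in $\Gamma_s$ are disconnected in $G_s[R]$ with probability at most $(2/3)^{10\alpha}\le h^{-5}$.

For a request $x$ present at step $s$, let $\nu_s^x$ be the probability measure on the first $s$ requests with $\nu_s^x(y)$ proportional to $2^{-\mathrm{dist}_s(x,y)/D}$. These weights play a role similar to the exponential shifts of [16]. Say that $x$ is *lost at step $s$* if it has no site in $R$, or if the requests outside its component of $G_s[R]$ have $\nu_s^x$-mass at least $1/8$.

**Lemma 6.** *A given request is ever lost with probability $O(\alpha/h^3)$. If $v$ arrives at step $s$ and no request in the support of $\hat\mu_v$ is lost at that step, then all these requests lie in one component of $G_s[R]$.*

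*Proof.* Fix $x$ and let $D'=D\log(16n)=O(\alpha h)$. The requests at distance more than $D'$ from $x$ have $\nu^x_s$-mass at most $1/16$. Say that $y$ *fails* if it is disconnected from $x$ in $G_s[R]$ at the first step $s$ where $\mathrm{dist}_s(x,y)\le D'$. This has probability at most $D'h^{-5}$.

Connections persist. So if $x$ has a site in $R$ and is ever lost, then $\sum_{y\text{ fails}}\max_s\nu_s^x(y)\ge1/16$. By (2), this sum has expectation at most $2(1+h)D'h^{-5}$. Also, $x$ has no site in $R$ with probability $(1-p)^{20\alpha h}\le h^{-3}$. Markov's inequality gives the first claim.

If $\mathrm{dist}_s(v,x)\le D$, then $\nu_s^v\le4\nu_s^x$. If moreover $x$ is not lost, its component has $\nu_s^v$-mass greater than $1/2$. Only one component can have this property. ∎

We maintain a spanning forest of $G_s[R]$ by inserting each new edge that joins two different trees. No edge is ever removed.

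**Lemma 7 (Proof in Appendix A.2).** *Each edge can be given, on insertion, a color in $\{0,\dots,2^b-1\}$ so that the largest color on any path of the forest occurs at most twice on that path.*

The *$\sigma$-color* of an edge of color $c$ is $[c]_\sigma=\lfloor c/2^\sigma\rfloor$, for $0\le\sigma<b$. The *branches* of a vertex are the components obtained by deleting it from its tree. To *project* a measure on a path is to move the mass of each vertex to the nearest vertex of the path, in the sense of the tree.

**Definition 1.** Let $\mu$ be a probability measure on the vertices of a tree of the forest.

- A *fork* is a vertex such that deleting at most two of its branches always leaves mass at least $\delta$.
- A *split* consists of a path $P$, an edge $z$ of $P$, an index $\sigma$, and two subpaths $Q',Q''$ of $P-z$ starting at the two ends of $z$, with two properties. First, the projection of $\mu$ on $P$ gives mass less than $\delta$ to every vertex and at least $5\delta$ to each of $Q',Q''$. Second, the $\sigma$-color of $z$ is greater than all those on $Q'$, and at least as large as all those on $Q''$.

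The following proof uses the highest-differing-bit argument familiar from [11].

**Lemma 8.** *Every such measure has a fork or a split, and one can be found in polynomial time.*

*Proof.* Suppose there is no fork. Start from a vertex $c$ whose branches all have mass at most $1/2$, and grow a path $P$ into its two heaviest branches (or its only branch). At each later vertex, continue into the heaviest branch not containing $c$, until a leaf is reached.

At such a vertex, the branch containing $c$ has mass at least $1/2$. So at every vertex, $P$ enters the two heaviest branches, or the only one. Since there is no fork, all projected masses are less than $\delta$.

We can thus find consecutive blocks $B_1,\dots,B_J$ of vertices of $P$, from left to right, each with projected mass in $[5\delta,6\delta)$. Assign each edge to the block of its left end, and let $c_j$ be the largest color in block $j$. Suppose that, for some $j$ and $\sigma$,

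$$[c_{j-1}]_\sigma<[c_j]_\sigma\ge[c_{j+1}]_\sigma .$$

Then the leftmost edge of block $j$ with $\sigma$-color $[c_j]_\sigma$ cuts $B_{j-1}\cup B_j\cup B_{j+1}$ into the two subpaths of a split. The mirror pattern gives a split in the same way.

Assume that neither pattern occurs. Suppose $c_{j-1}<c_j$ with $j<J$, and let $\sigma$ be the highest bit in which they differ. Then $[c_{j+1}]_\sigma>[c_j]_\sigma$. As $[c_j]_\sigma$ is odd, $c_j$ and $c_{j+1}$ differ in a bit above $\sigma$.

An ascent therefore continues to the end of the sequence, with strictly increasing highest differing bits. So ascents occur only among the last $b$ of the $2b+2$ consecutive pairs. Symmetrically, descents occur only among the first $b$. Hence $c_{b+1}=c_{b+2}=c_{b+3}$, which contradicts Lemma 7. ∎

> **Algorithm 1: Online rounding**
>
> Draw the preliminary samples and $R$. When request $v$ arrives at step $s$:
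>
> 1. Update $\Gamma_s$, the anchor lists and the colored forest. Compute $\hat\mu_v$.
> 2. If $\hat\mu_v(e,x)>0$ for some anchor with $x$ lost at step $s$, set $\varphi(v)=e$.
> 3. Otherwise, place the mass of each anchor $(e,x)$ on the vertex $x$. By Lemma 6, this is a measure on one tree, and that tree contains a site. Apply Lemma 8.
>    - For a fork $a$, set $\varphi(v)=a$ if $a$ is a site. Otherwise let $\varphi(v)$ be the first neighbor that $a$ received in the forest.
>    - For a split with edge $z$, let $\varphi(v)$ be the end of $z$ that is a site.
>
> All ties are broken by fixed rules.

### 3.3 Bounding the radii

The first lemma charges the distances across cycles to the weight of the forest.

**Lemma 9 (Cycles).** *Let each vertex $a$ of a forest carry a ball $S_a$ of radius $\kappa(a)$ in a metric space, where the balls of adjacent vertices intersect. Fix a total order on the edges and a set $Z$ of edges. For each $z\in Z$, suppose we are given:*

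- *a point $p_z$ in the balls of both ends of $z$;*
- *a point $q_z\in S_a\cap S_{a'}$, for two vertices $a,a'$ such that $z$ is the largest edge on the path from $a$ to $a'$.*

*Then $\sum_{z\in Z}d(p_z,q_z)\le6\sum_a\kappa(a)$.*

*Proof.* It suffices to treat one tree. Deleting the edges of $Z$ in decreasing order gives a binary hierarchy. Its internal nodes are the edges of $Z$, and its leaves are the remaining subtrees.

For each $z$, place a *terminal* $p_z$ in each of the two leaves containing the ends of $z$. Place a terminal $q_z$ in each of the leaves containing $a$ and $a'$. The path from $a$ to $a'$ is intact until $z$ is deleted. So each child of $z$ has one terminal $p_z$ and one terminal $q_z$ in the leaves below it.

For a leaf $Y$, let $\beta(Y)$ be the largest perimeter of a triangle formed by its terminals, with repetitions allowed. Any two of these terminals are at distance at most $2\sum_{a\in Y}\kappa(a)$, so $\sum_Y\beta(Y)\le6\sum_a\kappa(a)$. We prove that

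$$\sum_zd(p_z,q_z)\le\sum_Y\beta(Y)$$

for every binary hierarchy with terminals placed in this way, by induction on the number $k$ of internal nodes. The case $k=0$ is trivial.

For $k\ge1$ there are $4k$ terminals and $k+1$ leaves, so some leaf $Y$ has at most three terminals. Two of them are $p_z$ and $q_z$, where $z$ is its parent. Delete $Y$, $z$ and the four terminals of $z$, and put the sibling of $Y$ in the place of $z$.

If $Y$ had no third terminal, then $\sum\beta$ decreases by at least $d(p_z,q_z)$. Otherwise let $x$ be the third terminal, and assume by symmetry that $d(x,p_z)\le d(x,q_z)$. Move $x$ to the leaf that held the other terminal $p_z$. That leaf's value increases by at most $2d(x,p_z)$, while $\beta(Y)\ge d(p_z,q_z)+2d(x,p_z)$. Again $\sum\beta$ decreases by at least $d(p_z,q_z)$. The terminal $x$ remains below the same child of its own node, so the induction hypothesis applies. ∎

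Now fix $d$ and $w$ as in Theorem 3. We construct the balls using an extra random sample, which exists only in the analysis.

**Lemma 10.** *Fix $R$. There are random radii $\kappa(a)$ on the vertices of the final forest, with $\kappa(e)\ge w_e$ at site vertices and*

$$\mathbb E\sum_a\kappa(a)\le4\sum_{e\in R}w_e+O(\alpha^2)W,$$

*such that each request $v$ treated in line 3 satisfies the following with probability at least $1/2$:*

- *if it chose a fork $a$, then $d(v,a)\le\kappa(a)$;*
- *if it chose a split, then each of $Q',Q''$ contains a vertex $a$ with $d(v,a)\le\kappa(a)$.*

*Proof.* Mark each anchor $(e,x)$ independently with probability $1-\exp(-48\,\omega(e,x)/\delta)$. For a site vertex put $\ell(e)=w_e$. For a request $x$, let $\ell(x)$ be the sum of $w_e$ over its marked anchors $(e,x)$. By Lemma 5,

$$\mathbb E\sum_a\ell(a)\le\sum_{e\in R}w_e+O(\alpha^2)W.$$

Root every tree. The *height* of a vertex is the largest sum of $2\ell$ along a downward path starting at it. Let $\kappa(a)$ be $2\ell(a)$ plus the second largest height of a child of $a$, taken to be zero if there are fewer than two children.

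Join each vertex to a child of largest height. This partitions the forest into paths, and the second largest heights are the weights of distinct paths of the partition. Hence $\sum\kappa\le4\sum\ell$.

Say that $v$ *hits* $x$ if some marked anchor $(e,x)$ has $e\in v$. In that case $d(v,x)\le2w_e\le2\ell(x)$. Every forest edge has length at most the value of $\ell$ at its site end. Consequently:

$$\text{if $v$ hits $x$ and $x'$, with lowest common ancestor $a$, then } d(v,a)\le\kappa(a).\tag{3}$$

Indeed, either $v$ hits $a$ itself, or it reaches $a$ through two different children, and we use the one of smaller height.

Let $\mu'$ be $\hat\mu_v$ without the anchors of exceptional sites. This removes mass at most $2\tau/h\le\delta/2$, and $\mu'\le2\omega$. Thus any set of vertices of $\mu'$-mass at least $\delta/8$ is hit with probability at least $1-\exp(-3)>7/8$. Note that later growth of the forest changes neither existing paths nor the masses of branches and projections.

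*Fork $a$.* Delete the parent branch and the child branch of largest $\mu'$-mass. This leaves $\mu'$-mass at least $\delta/2$. If $a$ itself has mass at least $\delta/4$, it is hit with probability at least $7/8$. Otherwise, greedy balancing divides the child branches into two groups of mass at least $\delta/8$ each. Both are hit with probability at least $3/4$. In either case (3) applies.

*Split.* Let $Q$ be $Q'$ or $Q''$, and ignore the vertex of $P$ closest to the root. The other vertices of $Q$ have projected $\mu'$-mass more than $3\delta$ in total, and less than $\delta$ each. Divide them into two groups of mass at least $\delta$.

A vertex that projects to one of them is a descendant of its projection, or equal to it. So if $x$ and $x'$ project to different groups, their lowest common ancestor is that of their projections, and it lies in $Q$. With probability at least $1/2$, the four sets of vertices projecting to the groups of $Q'$ and $Q''$ are all hit. Then (3) applies. ∎

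*Proof (Theorem 3).* By Lemmas 4 and 6, a given site is ever chosen in line 2 with probability $O(\Delta\alpha/h^3)=O(1/h)$. It then belongs to the requests that chose it, so line 2 contributes $O(W)$ to the expected sum of radii. Line 3 uses only sites of $R$. This proves the first claim.

Fix $R$ and root the final forest. Consider three orders on its edges, identifying an edge with its lower end: preorder, left-to-right postorder, and right-to-left postorder. For a split, $z$ comes before all edges of $Q''$ in at least one of them. Preorder works if $Q''$ lies below $z$. Otherwise $Q''$ climbs from $z$ and then possibly descends to its right or to its left, and one of the postorders works.

Compare edges by $\sigma$-color, and on a tie declare the earlier edge in that traversal to be larger. Then $z$ is the largest edge of $Q'\cup\{z\}\cup Q''$. So every split has one of $3b$ *types*, and each type is a total order on the edges.

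Group the requests of line 3 by their fork, or by the edge and type of their split. The *center* of a group is its fork, or the end $p_z$ of $z$ that is a request. All members of a group use the same site $e$, which is within $w_e$ of the center. In each group, pick a member farthest from the center. The sum of radii due to line 3 is at most $\sum_{e\in R}w_e$ plus the sum of these farthest distances.

Draw $\kappa$ as in Lemma 10, and keep the groups whose chosen member satisfies its conclusion. Each group is kept with probability at least $1/2$. The kept forks contribute at most $\sum\kappa$.

For each type, apply Lemma 9 to the kept splits, with $S_a$ centered at $a$ and with $q_z$ the chosen member. The request end of any edge lies in the balls of both its ends, because $\kappa(e)\ge w_e$. Each type thus contributes at most $6\sum\kappa$.

The sum of all the farthest distances is therefore at most $2(1+18b)\,\mathbb E\sum\kappa$. Since $\mathbb E\sum_{e\in R}w_e=O(\alpha^3)W$, averaging over $R$ gives $O(\alpha^4)W$. ∎

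### 3.4 $O((\log\log n)^5)$-approximation

A *breakpoint* is a pair $(j,t)$ with $t<T$ such that an interval of client $j$ ends at $t$. The division into periods below is taken from [6].

> **Algorithm 2: Metric DSRC**
>
> Apply Lemma 1. Scan time, and close a period as soon as it contains at least $n$ breakpoints. Cut all intervals at the ends of periods. For each period $U$:
>
> 1. Put the intervals equal to $U$ in one family. Cut the others into laminar families by Lemma 2.
> 2. Draw $4hm$ independent uniform sites $(i,\theta)\in F\times(0,1]$. For each interval of a client $j$, select $h$ sites with $\theta\le x_{ijt}$ on that interval. Its pieces inherit these sites.
> 3. For each family, order the pieces by decreasing length, with a fixed rule for ties, and draw the randomness of Algorithm 1 once. At each time $t$, run Algorithm 1 on the pieces containing $t$, in this order. Assign the client of each piece to the facility of the chosen site.
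> 4. Repeat lines 2–3 if some interval had too few sites, or if the opening cost exceeds $c_0\alpha^5\,\mathrm{openCost}_U$, where $c_0$ is a large constant.

*Proof (Theorem 1).* Each period contains fewer than $2n$ of the original breakpoints. It thus has at most $3n$ intervals, whose ends divide it into at most $3n$ slots.

*Changing cost.* In a laminar family, a piece that precedes $v$ and meets it must contain it. So the sequence of requests up to $v$ is the same at all times of $v$, and $v$ keeps one facility throughout.

Let $B$ be the original number of breakpoints. Cutting at the ends of periods adds at most $B$ more. At most $2B$ intervals differ from their period, and only those are cut further. The changing cost is therefore $O(\alpha)gB=O(\alpha)\,\mathrm{LP}$.

*Opening cost.* Each interval has at least $4h$ admissible sites in expectation. By Chernoff's bound, it has fewer than $h$ with probability at most $\exp(-h)$. Each family produces at most $3n$ distinct sequences. So with probability $1-o(1)$, all intervals have enough sites and all preliminary samples are good.

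For a site $e=(i,\theta)$, let $r_t(e)$ be the largest $d_t(i,j)$ over the clients with $x_{ijt}\ge\theta$, and let $c_t(e)=f_{it}+r_t(e)$. Both are zero if there is no such client. If there is one, (1) gives $\sum_{r\ge r_t(e)}y_{irt}\ge\theta$. Hence

$$\int_0^1c_t(i,\theta)\,d\theta\le\sum_ry_{irt}(f_{it}+r),\qquad\text{and so}\qquad\mathbb E\sum_{t\in U}\sum_ec_t(e)\le4h\cdot\mathrm{openCost}_U .$$

Apply Theorem 3 at time $t$, placing the requests at their clients and the sites at their facilities, with $w_e=r_t(e)$. Every used site belongs to a piece containing $t$, so $c_t(e)$ includes its cost $f_{it}$. One family thus has expected opening cost $O(\alpha^4/h)\sum_ec_t(e)$ at time $t$.

Merging the clusters that share a facility does not increase the cost. Sum over the $O(\alpha)$ families and apply Markov's inequality: each attempt succeeds with constant probability. Summing over the periods completes the proof. ∎

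## 4 Lower bound for the metric case

The reduction lets the facilities play a random knockout tournament. A match is served by a facility chosen before its winner is known, and a cost arises only when the tournament's finalist separates the two. A satisfying assignment can serve all matches with the same few types of facilities. Without one, each round forces new facilities into use.

### 4.1 A hard instance family

A Label Cover instance is a bipartite multigraph with an alphabet $\Sigma$ and a map $\pi_{uv}:\Sigma\to\Sigma$ on each edge. A labeling satisfies $uv$ if $\pi_{uv}$ sends the label of $u$ to that of $v$. The *value* of the instance is the largest fraction of edges that a labeling satisfies. We use two published results.

- **Moshkovitz and Raz [17].** For $\varepsilon=\varepsilon(N)>0$, a 3SAT formula of size $N$ reduces to a Label Cover instance with $N^{1+o(1)}\mathrm{poly}(1/\varepsilon)$ edges and $|\Sigma|\le2^{\mathrm{poly}(1/\varepsilon)}$. The value is 1 if the formula is satisfiable, and at most $\varepsilon$ otherwise. The running time is polynomial in the size of the output.
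- **Armoni, Saks, Wigderson and Zhou [4].** There is an explicit multiset $\Xi\subseteq\mathbb Z_M^K$, with $\log|\Xi|=O(\log M+\log K+\log^2(1/\gamma))$, that approximates the uniform measure of every product set $X_1\times\dots\times X_K$ within $\gamma$.

Put $a=\lfloor(\log\log N)/5\rfloor$, $\gamma=2^{-2a-3}$ and $L=a/\gamma$.

**Lemma 11 (Proof in Appendix A.3).** *3SAT reduces in polynomial time to distinguishing value 1 from value at most $1/(4a^2)$, in instances with left degree $d_0$ and right degree $d_0^2$, where $d_0,|\Sigma|\le2^{\mathrm{poly}(a)}$.*

**Tests.** We use the set cover gadget of [15]. A *type* is now a pair (vertex, label). Its *slot* is the pair (side, label), and we identify the $K=2|\Sigma|$ slots with $\mathbb Z_K$.

Let $X\subseteq\{0,1\}^\Sigma$ be a $2a$-wise independent multiset of size $|\Sigma|^{O(a)}$. A *test* is a pair $(uv,\chi)$ of an edge and an element $\chi\in X$. It involves the $K$ types of $u$ and $v$. A left type $(u,\sigma)$ is *eligible* for it if $\chi(\pi_{uv}(\sigma))=1$, and a right type $(v,\sigma)$ is eligible if $\chi(\sigma)=0$. Every test has an eligible type.

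**The tournament.** If type $S$ is involved in $n_S$ tests, create $n_SK^L$ facilities of that type. Add one *spare* facility, which does not play. Let $M=d_0^2|X|K^L$, a multiple of every $n_SK^L$, and take $\Xi$ as above.

Round $k\in[L]$ starts with $n_SK^{L-k+1}$ survivors of each type $S$. It has $K^{L-k+1}$ numbered *matches* for each test, and is governed by two choices.

1. Choose $\xi_k\in\Xi$. For each type, rotate the sorted list of its survivors by the coordinate of $\xi_k$ at its slot. Deal the list out, in a fixed order, to the matches involving that type. Every match receives one participant per slot.
2. Choose $\beta_k\in\mathbb Z_K$. In the match numbered $l$, only the participant in slot $l+\beta_k$ survives.

Each type keeps exactly a $1/K$ fraction of its survivors. After round $L$, choose one survivor $i^*$ as the *finalist*.

Let $\mathcal G$ be the graph on matches and facilities that joins each match to its eligible participants. Even with all participants joined, we would have a forest with at most one survivor per tree after each round. So $\mathcal G$ is a forest too.

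The *parts* are $\{i^*\}$ and the components of $\mathcal G-i^*$. Number them by distinct vectors of $\mathbb F_2^r$, where $r=\lceil\log|V(\mathcal G)|\rceil$. Choose a linear form $\lambda$, and place each part at the image of its number under $\lambda$, viewed as a point of $\{0,1\}\subset\mathbb R$. Two distinct parts are separated by exactly half of the forms.

**Time steps and clients.** The time steps are all tuples

$$t=(\xi_1,j_1,\beta_1,\ \dots,\ \xi_L,j_L,\beta_L,\ i^*,\lambda)$$

in lexicographic order. The counters $j_k\in[KL]$ have no effect on the tournament.

An *occurrence* of round $k$ is a prefix $(\xi_1,j_1,\beta_1,\dots,\xi_k)$ together with a match of that round. It is *active* during the consecutive steps that extend the prefix. The counter $j_k$ divides these steps into $KL$ *runs*.

Let $o(t,k)$ be the occurrence, active at time $t$, in which the finalist of $t$ plays round $k$. For each pair $(t,k)$, create one client attached to $o(t,k)$. Every occurrence receives a client, since any participant can become the finalist. A client is located with its match while its occurrence is active, and with the spare facility otherwise. Finally, set $f_{it}=0$ and $g=1/(KL)$.

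There are $n=LT$ clients. As $\log|\Xi|\le L\cdot\mathrm{poly}(a)$, we have $\log T\le L^2\mathrm{poly}(a)+O(\log N)=O(\log N)$. The construction therefore takes polynomial time.

### 4.2 The gap

**Lemma 12.** *If the Label Cover instance has value 1, then $\mathrm{OPT}\le4T/K$.*

*Proof.* Call a type *selected* if it agrees with a fixed satisfying labeling. Every match has an eligible participant of a selected type. Assign each client to that participant while its occurrence is active, and to the spare facility otherwise.

The changing cost is at most $2ng=2T/K$. Only the finalist can have a positive radius, which is at most 1, and only if its type is selected. This is the case in a fraction $1/|\Sigma|=2/K$ of the steps. ∎

From now on, suppose that the value is at most $1/(4a^2)$.

**Lemma 13.** *Fix the history before round $k$, and a set $Y$ containing at most a fraction $a/K$ of the survivors. For uniform $\xi_k$, a uniform match has no eligible participant in $Y$ with probability at least $\gamma$.*

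*Proof.* Let $q_S$ be the fraction of the survivors of type $S$ that lie in $Y$. For a fixed match, the event in question is a product set in $\mathbb Z_M^K$. Its measure is $\prod(1-q_S)$, taken over the eligible types. It suffices to show that this product averages at least $2\gamma$ over the tests.

Choose each type $S$ independently with probability $q_S$. This gives each vertex a list of labels. The two lists of a uniform edge have expected total size at most $a$, so their total size is at most $2a$ with probability at least $1/2$.

For any fixed lists, at most a quarter of the edges have total size at most $2a$ and contain a satisfying pair. Indeed, picking a random label from each list satisfies each such edge with probability at least $1/a^2$.

So with probability at least $1/4$, the edge has short lists and no satisfying pair. In that case, making all chosen types ineligible imposes at most $2a$ consistent conditions on the bits of $\chi$. The average of the product is thus at least $2^{-2a}/4=2\gamma$. ∎

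**Lemma 14.** *Every solution costs at least $aT/(4K)$.*

*Proof.* For each occurrence, choose as its *delegate* an attached client with the fewest changes. Call $(t,k)$ *spoiled* if the delegate of $o(t,k)$ changes facility within the run containing $t$.

The steps $t$ with a given $o(t,k)$ are evenly divided among its $KL$ runs, and they are as numerous as its clients. So the number of spoiled pairs is at most the total number of changes divided by $KL$. This is exactly the changing cost.

Now draw $t$ uniformly. For a match $x$ of round $k$, let $i(x)$ be the facility of its delegate at the start of the current run. The match *blames* one eligible participant:

- If the edges of rounds $1,\dots,k$ of $\mathcal G$ connect $x$ to $i(x)$, it blames the first facility on that path.
- Otherwise it blames its first eligible participant.

This choice depends only on the coordinates of $t$ up to $j_k$.

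If $x$ blames the finalist, then $x$ and $i(x)$ lie in different parts. In the first case this holds because $\mathcal G$ is a forest. In the second case, any path from $x$ to $i(x)$ must use an edge of a later round. The first such edge leaves from a survivor of round $k$ in the tree that contains $x$ after that round, and the only such survivor is $i^*$.

If in addition $\lambda$ separates these two parts and $(t,k)$ is not spoiled, then some cluster has radius 1 at time $t$. The changing cost pays for the spoiled pairs, so

$$\text{total cost}\ \ge\ \frac T2\,\Pr[i^*\text{ is blamed}].$$

Let $q_k$ be the fraction of the survivors of round $k$ that have been blamed, with $q_0=0$. Given the blames of round $k$, each participant survives with probability $1/K$. A match with no previously blamed eligible participant blames a new facility. Lemma 13 therefore gives

$$\mathbb E q_k\ \ge\ \mathbb E q_{k-1}+\frac\gamma K\Pr[q_{k-1}\le a/K].$$

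Suppose that $\mathbb Eq_L<a/(2K)$. The expectations are nondecreasing, so by Markov's inequality each probability on the right is at least $1/2$. Then $\mathbb Eq_L\ge L\gamma/(2K)=a/(2K)$, a contradiction. Hence $\Pr[i^*\text{ is blamed}]=\mathbb Eq_L\ge a/(2K)$. ∎

*Proof (Theorem 2).* Lemmas 12 and 14 give a gap of $a/16$. Since $n\le N^{O(1)}$, this is $\Omega(\log\log n)$. ∎

## 5 Conclusion and Open Problems

Metric DSRC has a randomized $O((\log\log n)^5)$-approximation, and is NP-hard to approximate within $\Omega(\log\log n)$. The triangle inequality thus improves the logarithmic ratio of the general case almost exponentially. Unlike for the sum of distances, it does not yield a constant unless $P=NP$.

We have not determined the exponent, which lies between 1 and 5. Our analysis loses one factor $\alpha$ for the laminar families, one for the edge orders, and three for the sampling rate. The constants are also large, and a simpler rule for choosing centers would be needed before trying the method on real data.

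## A Omitted proofs

### A.1 Proof of Lemma 2 (Laminar families)

Number the slots from 1 and consider an interval $[u,v)$. Let $k$ be the largest integer such that $[u,v]$ contains a multiple $c$ of $2^k$. This multiple is unique, and $k\le\log(3n+1)$. We describe how to cut $[c,v)$. The part $[u,c)$ is treated symmetrically, with ceilings and separate families.

Write $v_l=2^l\lfloor v/2^l\rfloor$, so that $v_k=c$ and $v_0=v$. Starting from $k$, repeatedly clear the lowest nonzero bit of the index until it reaches 0. A step from $l+2^\sigma$ to $l$ produces the piece $[v_{l+2^\sigma},v_l)$, which goes to family $\sigma$ if it is nonempty. There are $O(\alpha)$ steps and $O(\alpha)$ families.

In family $\sigma$, the index $l$ is a multiple of $2^\sigma$. A piece of index $l$ is a union of aligned blocks of size $2^l$, and is an initial segment of an aligned block of size $2^{l+2^\sigma}$. Two pieces with the same index are therefore nested or disjoint.

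If $l<l'$, then $l+2^\sigma\le l'$. The piece of index $l$ then lies inside one aligned block of size $2^{l'}$, so it is contained in the piece of index $l'$ or disjoint from it. ∎

### A.2 Proof of Lemma 7 (Coloring)

We use union by rank. A new vertex forms a tree of rank 0 and has depth 0. Before linking two trees of equal rank, raise the rank of one of them by 1 and reset all its depths to 0.

Every link now attaches a tree of smaller rank to a vertex $a$ in a tree of some rank $k$. Give the new edge and all the attached vertices the depth $\mathrm{depth}(a)+1$. The color of the edge is the pair $(k,\nu)$, where $\nu$ is the 2-adic valuation of its depth. Colors are ordered lexicographically.

A tree of rank $k$ has at least $2^k$ vertices, and the forest has at most $n+nh\le2^{2h}$ vertices. So each coordinate of a color fits in $\alpha+2=b/2$ bits.

Consider a path whose largest edge rank is $k$. When its last edge is inserted, it lies in a tree of rank $k$. Contracting the edges of smaller rank turns this tree into a rooted tree, in which the assigned depths are the true depths.

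The rank-$k$ edges of the path therefore form at most two sequences of consecutive depths, one climbing and one descending. An interval of positive integers has a unique element of largest 2-adic valuation. So the largest color occurs at most twice. ∎

### A.3 Proof of Lemma 11 (Degree reduction)

Apply [17] with $\varepsilon=1/(8a^2)$. The alphabet has size $2^{\mathrm{poly}(a)}=N^{o(1)}$. We then use the standard expander replacement, which also appears in [17].

Replace each right vertex $v$ by $\deg(v)$ copies. Connect the copies to the edges of $v$ by an explicit $d_0$-regular bipartite expander multigraph with normalized second singular value at most $\varepsilon/(2|\Sigma|)$. One can take $d_0=\mathrm{poly}(|\Sigma|/\varepsilon)$. An expander edge between a copy and $uv$ becomes a constraint $\pi_{uv}$ between $u$ and that copy.

A satisfying labeling extends to the copies. Conversely, fix any labeling of the new instance. For each label $\sigma$, apply the expander mixing lemma to two sets: the copies of $v$ labeled $\sigma$, and the edges of $v$ that $\sigma$ would satisfy. Summing over $\sigma$ shows that giving $v$ the label of a random copy loses at most $\varepsilon/2$ in the expected fraction of satisfied edges.

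This argument does not use the direction of the constraints, so we repeat it on the left side. The degrees become $d_0$ on the left and $d_0^2$ on the right. For an unsatisfiable formula, the value is at most $2\varepsilon=1/(4a^2)$. ∎
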